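# Greedy partitioning for sparse isotonic regression with strongly dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic recursive partitioning searches over all isotonic cuts and overfits in high dimension. CART searches only axis-parallel cuts, but it judges covariates by their marginal effects, which dependence can distort. We analyze CART with a threshold stopping rule under sub-Gaussian noise, when the regression function is bounded, isotonic and depends on a fixed number $s$ of the $d$ covariates. If the relevant covariates are totally positive (MTP$_2$) and independent of the others, the absolute error is at most of order $n^{-1/(s+2)}$ and, for $s\ge2$, the squared error is at most of order $n^{-1/s}$, up to powers of $\log(nd)$. These are the minimax rates over this class of designs, and the constants depend only on $s$. No density bound or condition number enters. The absolute error rate persists when each relevant covariate has its own arbitrarily accurate proxies, provided that the relevant covariates are independent or the whole design is MTP$_2$. Total positivity of the whole design alone gives a polynomial rate, with an exponent that depends only on $s$ and is not claimed to be sharp. Without positivity the method can be inconsistent. The running time is linear in $d$.

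## 1. Introduction

We observe $n$ independent copies of $(x,y)$, where $x\in\mathbb R^d$ has law $P$ and

$$y=f(x)+\xi,\qquad \mathbb E(e^{t\xi}\mid x)\le e^{t^2/2}\quad\text{for all }t.\tag{1}$$

The function $f$ takes values in $[0,1]$ and is isotonic, that is, nondecreasing in each coordinate. It depends only on the coordinates in an unknown set $S$ of size $s$, which may interact in any way. Binary responses are included.

Luss, Rosset and Shahar (2012) proposed isotonic models for gene–gene interactions and fitted them by Isotonic Recursive Partitioning (IRP), which repeatedly makes the best isotonic cut. They found that even the first cut overfits in six to eight dimensions, and their genetic analysis used at most nine preselected markers. Some restriction is unavoidable. With $3\log_2n$ independent continuous noise covariates, it is unlikely that any two observations are comparable, and the first cut then merely separates the responses above the mean from the rest.

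The same authors contrast IRP with CART [Breiman et al. (1984)], whose cuts are cheap but whose final model came with no guarantee. This suggests offering all the covariates to a greedy axis-parallel search. The main difficulty is dependence. Genetic markers are in linkage disequilibrium, often almost perfectly. The marginal effect of a covariate then includes the effects of its neighbors, and a finite sample may not distinguish a relevant covariate from its proxies.

Existing theory does not cover this situation. The isotonic least squares estimator attains the squared error rate $n^{-1/d}$ up to logarithms [Han et al. (2019), Han (2021)]. So do block estimators, which also adapt to $S$ [Deng and Zhang (2020)], and optimal dyadic trees [Chatterjee and Goswami (2021)]. These results concern fixed $d$, and lattices or densities bounded above and below. For greedy trees there are consistency results in additive models [Scornet, Biau and Vert (2015), Klusowski and Tian (2024)] and polynomial rates under the sufficient impurity decrease condition [Chi et al. (2022), Mazumder and Wang (2023)]. Xu, Cai and Tan (2026) obtain optimal rates for threshold stopping under that condition and further ones, including a separation between relevant and irrelevant covariates. Sufficient impurity decrease does not hold uniformly over isotonic functions: the indicator of a $t\times t$ corner of the unit square has variance of order $t^2$, and the best cut removes only order $t^3$. Blanc, Lange and Tan (2020) analyze greedy trees for general monotone classifiers. They compare with the best balanced tree at a quasi-polynomial cost in size, and they assume independent covariates.

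We prove three results for one algorithm, with constants that do not depend on the design. Let $\tau$ be a sufficiently large multiple of $\log(nd)/n$.

1. If $x_S$ is totally positive and independent of the other covariates, the absolute error is $O(\tau^{1/(s+2)})$. For $s\ge2$ the squared error is $O(\tau^{1/s}\log^6n)$ (Theorems 7 and 8).
2. Suppose each relevant covariate has its own block of proxies, and either the relevant covariates are independent or $x$ is totally positive. Then the absolute error is $O(\tau^{1/(s+2)}\log^2n)$, even though the tree may cut on proxies (Theorem 7).
3. If $x$ is totally positive, with no other condition on the design, the squared error is $O(\tau^{\kappa_s})$ for some $\kappa_s>0$ (Theorem 10).

The main tool is Proposition 1. Under total positivity, the value of cutting a covariate at a given conditional quantile is superadditive under every other cut. Thus dependence can shift an effect from one covariate to another, but refinement cannot increase the total effect available to any covariate. Counting cells by a superadditive set function is an idea of Birman and Solomjak (1967).

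Section 2 develops this tool and presents the algorithm. Section 3 bounds the depth and size of the tree, and Section 4 derives the minimax rates. Section 5 treats general totally positive designs and the genetic application. Section 6 discusses limitations. The remaining proofs are in the Appendix.

### 1.1. Definitions

A random vector is *totally positive* (MTP$_2$) if it has a density $\pi$, with respect to a product of $\sigma$-finite measures, such that $\pi(a\vee b)\pi(a\wedge b)\ge\pi(a)\pi(b)$. Examples are ferromagnetic Ising models and Gaussian vectors whose precision matrix has nonpositive off-diagonal entries, however ill-conditioned. Label the covariates so that $S=\{1,\dots,s\}$. We consider three classes of designs.

**(D1)** $x_S$ is MTP$_2$ and independent of the remaining covariates.

**(D2)** The covariates can be divided into blocks $I_1,\dots,I_s$, with $k\in I_k$, so that given $x_S$ the blocks are independent and the law of block $k$ depends only on $x_k$. In addition, either $x_1,\dots,x_s$ are independent or $x$ is MTP$_2$.

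**(D3)** $x$ is MTP$_2$.

In the independent case of (D2), the dependence within blocks is arbitrary. The algorithm does not use the orientation of the axes, so it suffices that the design condition and isotonicity hold together after reversing some of them.

For the analysis write $x_j=Q_j(u_j)$, where $Q_j$ is the quantile function and the *rank* $u_j$ is uniform on $(0,1)$. Atoms are spread out using independent uniform variables. Passing to ranks preserves the design conditions; in particular, a density changes only by nondecreasing substitutions and one-variable factors. We regard $f$ as a function of $u_S$.

A *box* is a product of intervals in the ranks. For a box $R$ put
$$f_R=\mathbb E(f\mid R),\qquad e(R)=\int_R|f-f_R|\,dP,$$
with $f_R=0$ if $P(R)=0$. A *cut* divides $R$ along one coordinate into children $R^+,R^-$, with conditional probabilities $\alpha_+,\alpha_-$. The child of smaller probability is $R'$, and $\alpha'=\min(\alpha_+,\alpha_-)$. With $H=\alpha_+\alpha_-P(R)$ and $\delta=|f_{R^+}-f_{R^-}|$, the *gain* and the *value* of the cut are
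$$\Delta=H\delta^2,\qquad c=H\delta=\sqrt{H\Delta}.$$
Up to normalization, these are the population criteria of CART and IRP. A cut is *admissible* if it does not divide an atom of $x_j$. A *cell* is a box produced by admissible cuts, and $G(R)$ is the supremum of the gains of its admissible cuts.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $s$.

## 2. Greedy cuts under dependence

Throughout this section one of (D1)–(D3) holds. Under (D1) we consider only boxes and cuts in the coordinates $S$, and put $I_k=\{k\}$. Section 2.2 shows that the algorithm makes no other cuts in that case.

### 2.1. Structure of axis-parallel cuts

Write $B\preceq B'$ if both endpoints of every side of $B$ are at most the corresponding endpoints of $B'$. We use one known fact about MTP$_2$ laws, a case of the Holley–Preston inequality [Karlin and Rinott (1980), Section 2]. For boxes of positive probability and bounded isotonic $\psi$,

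$$B\preceq B'\quad\Longrightarrow\quad\mathbb E(\psi\mid B)\le\mathbb E(\psi\mid B').\tag{2}$$

It follows that $\mathbb E(\psi(u_S)\mid u_k,R)$ has a nondecreasing version for every box $R$ and $k\in S$. Conditioning on one coordinate at a time also gives

$$P(u_k>z_k\text{ for all }k\in S\mid R)\ge\prod_{k\in S}P(u_k>z_k\mid R).\tag{3}$$

Both consequences hold in the independent case of (D2) as well, because $u_1,\dots,u_s$ remain independent given $R$.

The *upper $t$-slab* of $R$ in direction $k\in S$ is the set $R\cap\{u_k>z\}$ of conditional probability $t$. Let $L_k(R,t)$ be the integral of $f-f_R$ over this slab. It is the value of the corresponding cut.

Let $g(t)$ be the value of $\mathbb E(f\mid u_k,R)$ at the upper $t$-quantile of $u_k$ in $R$. Then $g$ is nonincreasing and $L_k'=P(R)(g-f_R)$. So $L_k$ is concave and vanishes at $0$ and $1$. The measure $\nu=-L_k''$ on $(0,1)$ has total mass $T_k(R)\le P(R)$, and

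$$L_k(R,\alpha)=\int K(\alpha,t)\,\nu(dt),\qquad K(\alpha,t)=\min(\alpha,t)\{1-\max(\alpha,t)\}.\tag{4}$$

For $\eta\in(0,\infty]$ let $w_\eta(t)=\min\{t(1-t),\eta\}$, and define

$$\Phi_k(R,\eta)=\int w_\eta\,d\nu=P(R)\int_0^1w_\eta'\,g\,dt=\int L_k(R,t)\,d(-w_\eta')(t).\tag{5}$$

Finally, put $J_k(R)=\Phi_k(R,\infty)=2\int_0^1L_k(R,t)\,dt$ and $J=\sum_{k\in S}J_k$.

**Proposition 1.** *For every cut of a box $R$, every $k\in S$ and every $t$,*
$$L_k(R^+,t)+L_k(R^-,t)\le L_k(R,t).$$
*The same superadditivity holds for $\Phi_k(\cdot,\eta)$, $J_k$ and $T_k$.*

*Proof.* Let $E=R\cap\{u_k>z\}$ be the upper $t$-slab of $R$. Let $E'$ be the union of the upper $t$-slabs $R^\pm\cap\{u_k>z^\pm\}$ of the children. The two sets have equal probability, and the claim is that $\int_{E'}f\le\int_Ef$.

In the MTP$_2$ cases take $R^+$ to be the upper child. By (2),
$$P(u_k>z\mid R^-)\le t\le P(u_k>z\mid R^+),$$
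so we may choose $z^-\le z\le z^+$. Then
$$E'\setminus E=R^-\cap\{z^-<u_k\le z\},\qquad E\setminus E'=R^+\cap\{z<u_k\le z^+\}.$$
These are boxes of equal probability. If it is positive, they are ordered by $\preceq$, and (2) proves the claim.

In the independent case of (D2), a cut outside block $k$ leaves the law of $u_k$ unchanged, so $E'=E$. For a cut in block $k$, the event $E'$ is determined within $R$ by that block. The conditional mean of $f$ given the block is a nondecreasing function of $u_k$, so $E$ maximizes $\int f$ among such events of the same probability.

The last assertion follows from (5), the concavity of $w_\eta$, and the identity $T_k=\lim_{t\downarrow0}\{L_k(t)+L_k(1-t)\}/t$. ∎

**Proposition 2.** *Let $R$ be a cell, $k\in S$, and $E$ the upper $t$-slab of $R$ in direction $k$. Then*

$$L_k(R,t)\le\sqrt{t(1-t)P(R)G(R)},\tag{6}$$

$$e(R)\le2J(R),\qquad J(R)\le s\,e(R),\qquad J(R)\le s\sqrt{P(R)G(R)},\tag{7}$$

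$$\int_E(f-f_R)_+\,dP\le2s\sqrt{tP(R)G(R)}.\tag{8}$$

*The analogue of (8) holds for lower slabs and $(f-f_R)_-$.*

*Proof.* For admissible cuts, (6) follows from the definition of $G$. On the interval of $t$ corresponding to an atom, the left side is affine and the right side is concave, so (6) holds there too. The last two bounds in (7) follow from $L_k\le e/2$ and (6).

For the first bound in (7), fix a grid on $(0,1)$. Let $f_k$ be the conditional mean of $f$ in $R$ given the grid intervals containing $u_1,\dots,u_k$. If $B$ is one of the boxes defining $f_{k-1}$, then Jensen's inequality and the concavity of $L_k$ give
$$\int_B|f_k-f_{k-1}|\,dP\le2\max_tL_k(B,t)\le2J_k(B).$$
Sum over $B$ using Proposition 1, and then over $k$. This gives $\int_R|f_s-f_R|\,dP\le2J(R)$, and $f_s\to f$ in $L_1$ as the grid is refined.

Finally, $(f-f_R)_-$ is nonincreasing, so its integral over $E$ is at most $te(R)/2$. The left side of (8) is therefore at most $L_k(R,t)+te(R)/2$. Apply (6) and (7). ∎

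No division of $R$ into two sets has value above $e(R)/2$. Hence (7) shows that some axis-parallel cut has at least $1/(2s)$ of the population value of the best IRP cut. For binary covariates, the first bound in (7) is closely related to an inequality of Duminil-Copin, Raoufi and Tassion (2019) for monotonic measures.

### 2.2. The partitioning algorithm

Let $\hat\Delta$ be the gain computed from empirical probabilities and response means, with $\hat\Delta=0$ if a child contains no observations. Thus $n\hat\Delta$ is the decrease in the residual sum of squares. Let $m(R)$ be the number of distinct covariates cut on the path to $R$, and put
$$\tau=\Lambda\,\frac{\log(nd)}n,\qquad\tau_R=\{m(R)+1\}\tau .$$

> **Algorithm 1.** Start from the whole space. For each cell $R$:
>
> 1. Maximize $\hat\Delta$ over all covariates and all admissible cuts.
> 2. If the maximum is at least $\tau_R$, make a maximizing cut and process both children.
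> 3. Otherwise declare $R$ a leaf, and set $\hat f=\bar y_R$ on $R$.

This is CART with minimum impurity decrease stopping, where the threshold reflects the number of covariates that define the cell. We assume $n\ge3$ and $\tau\le1$. From now on, $\Delta(R)$, $c(R)$ and $H(R)$ refer to the cut that the algorithm makes in $R$.

**Proposition 3.** *There is an absolute constant $C_0\ge1$ with the following property. If $0<\varepsilon\le1/4$ and $\Lambda\ge C_0/\varepsilon^2$, then for any design, with probability at least $1-1/n$:*

*(a) every cell that is cut has $\Delta(R)\ge\tau_R/4$ and $\sqrt{G(R)}\le\sqrt{\Delta(R)}+2\varepsilon\sqrt{\tau_R}$, and hence $G(R)\le4\Delta(R)$;*

*(b) every leaf has $G(R)\le4\tau_R$;*

*(c) every leaf has $P(R)(\bar y_R-f_R)^2\le\tau_{R^*}\le\tau_R$, where $R^*$ is its parent, or $R$ itself if $R$ is the root.*

The proof is in the Appendix. We take $\varepsilon=2^{-11}$ under (D1) and (D3). Under (D2) we take a sufficiently small $\varepsilon\le2^{-11}$ depending only on $s$. All upper bounds below assume $\Lambda\ge C_0/\varepsilon^2$ and are proved on the event of Proposition 3.

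Under (D1), if a cell restricts only coordinates in $S$, every cut outside $S$ has zero gain. By (a) and induction, the algorithm cuts only in $S$.

### 2.3. Properties of the partitioning algorithm

Assume (D1) or (D2), and let $R$ be cut in block $k$. Let $R^+$ be the child with the larger mean of $f$, and write $\alpha=\alpha_+$. The cut may use a proxy. We compare it with the *ideal cut*, which removes the upper $\alpha$-slab in direction $k$. Define
$$\operatorname{def}(R)=L_k(R,\alpha)-c(R),\qquad b(R)=\sqrt{H(R)\tau_R}.$$
Given $u_k$ and $R$, the cut is independent of $u_S$. The ideal cut therefore has at least the value of the actual one. Together with (6) and Proposition 3(a), this gives

$$0\le\operatorname{def}(R)\le2\varepsilon b(R),\qquad b(R)\le2c(R).\tag{9}$$

Under (D1), $\operatorname{def}(R)=0$.

**Proposition 4.** *In this setting, for every $\eta\in(0,\infty]$,*

$$\sum_\pm\Phi_k\Big(R^\pm,\frac\eta{\alpha_\pm}\Big)\le\Phi_k(R,\eta)+\begin{cases}-c(R)/256,&\eta\ge64\alpha_+\alpha_-,\\ 2\operatorname{def}(R),&\text{otherwise.}\end{cases}\tag{10}$$

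*Moreover,*

$$J(R')+\alpha'J(R)\lesssim c(R).\tag{11}$$

*Proof.* Write $c=c(R)$. Since $G\le4\Delta$, (6) gives

$$L_k(R,t)\le2c\sqrt{\frac{t(1-t)}{\alpha(1-\alpha)}}.\tag{12}$$

Let $o(t)=t/(1-t)$, and let $W$ be the set of $t$ with $1/64\le o(t)/o(\alpha)\le64$. If $\beta$ is the left endpoint of $W$, then (4) and (12) give
$$\int_{t<\beta}K(\alpha,t)\,\nu(dt)\le\frac{1-\alpha}{1-\beta}L_k(R,\beta)\le2c\sqrt{o(\beta)/o(\alpha)}=c/4 .$$
The same bound holds to the right of $W$. Since $L_k(R,\alpha)\ge c$, we obtain $\int_WK(\alpha,t)\,\nu(dt)\ge c/2$.

Consider first the ideal cut. A change of variables shows that the left side of (10) is then $\int\min\{\tilde w(t),\eta\}\,\nu(dt)$, where
$$\tilde w(t)=t(1-t)-K(\alpha,t)\min\Big\{\frac t\alpha,\frac{1-t}{1-\alpha}\Big\}.$$
On $W$ the last minimum is at least $1/64$, and $t(1-t)\le64\alpha(1-\alpha)$. So for the ideal cut the left side of (10) never exceeds $\Phi_k(R,\eta)$. It is smaller by at least $c/128$ when $\eta\ge64\alpha_+\alpha_-$.

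The function $\mathbb E(f\mid u_k,R)$ is unchanged by conditioning on either child of the actual cut. The quantiles of $u_k$ in $R^+$ are at most those in the upper $\alpha$-slab. Hence the function $g$ of $R^+$ lies below that of the slab, and their $L_1$ distance is exactly $\operatorname{def}(R)/P(R^+)$. The same holds for $R^-$ with the order reversed. As $|w_\eta'|\le1$, (5) shows that the actual cut adds at most $2\operatorname{def}(R)$ to the ideal sum. By (9), this is at most $8\varepsilon c\le c/256$. This proves (10).

By the same conditional independence, $\int_{R'}(f-f_R)_+$ is at most the corresponding integral over the upper $\alpha'$-slab. The negative part is bounded using the lower slab. Thus (7) and (8) give
$$J(R')\le2s\int_{R'}|f-f_R|\,dP\lesssim\sqrt{\alpha'P(R)G(R)}\lesssim c .$$
By (7), also $\alpha'J(R)\le s\sqrt{\alpha'P(R)G(R)}\lesssim c$. ∎

Take $\eta=\infty$ in (10), and use Proposition 1 for cuts in the other blocks. For any cell $R_0$ of the tree, this yields

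$$\sum_{R\subseteq R_0\text{ cut in block }k}c(R)\le256\,J_k(R_0).\tag{13}$$

## 3. Complexity

The algorithm imposes no balance on its cuts. Nevertheless the tree is shallow.

**Proposition 5.** *Under (D1) or (D2), on the event of Proposition 3, the tree has depth $D\lesssim\log^2n$. It is computed in $\lesssim dn\log^2n$ operations.*

*Proof.* Every cut has $1\ge\alpha_+\alpha_-\ge c\ge\Delta\ge1/(4n)$. Classify the cuts on a path by their block and by the dyadic intervals containing $\alpha_+\alpha_-$ and $c$. There are $\lesssim\log^2n$ classes.

Fix a class with block $k$, $\alpha_+\alpha_-\in(a/2,a]$ and $c\in(c_*/2,c_*]$, and put $\eta=64a$. At the first cut of the class, $w_\eta(t)\le256\{K(\alpha,t)+K(1-\alpha,t)\}$. So $\Phi_k(R,\eta)\le1024c_*$ by (4) and (12).

Along the path, $\Phi_k(\cdot,\eta)$ is nonnegative and nonincreasing. Since $\Phi_k$ is nondecreasing in $\eta$, (10) shows that it falls by at least $c_*/512$ at each cut of the class. Each class therefore has bounded size.

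After each covariate is sorted once, every level of the tree costs $O(dn)$ operations. ∎

The next theorem is where the exponent $1/s$ arises. Sums are over the cells that are cut, unless indicated otherwise.

**Theorem 6.** *Under (D1) or (D2), on the event of Proposition 3, for every $v>0$,*
$$\sum_{R:\,P(R')\le v}c(R)\lesssim v^{1/s}+\sum_R\operatorname{def}(R).$$

*Proof.* Put $h=v^{1/s}$. By (13) we may assume $h\le1/2$. Let $\ell_k(R)$ be the product of the conditional probabilities of the steps in block $k$ on the path to $R$. These numbers take the place of side lengths, and
$$\prod_k\ell_k(R)=P(R).$$
Call a cut in block $k$ *thin* if $\ell_k(R')<2h$.

*Thin cuts.* The potential $\sum_k\Phi_k(R,128h/\ell_k(R))$ is nonnegative and is at most $128sh$ at the root. At each cut, apply (10) to the block being cut and Proposition 1 to the others. A thin cut falls under the first case of (10). Summing over the tree gives

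$$\sum_{\rm thin}c(R)\lesssim h+\sum_R\operatorname{def}(R).\tag{14}$$

*Cells with a short side.* Put $\theta_k(R)=(1-\ell_k(R)/(2h))_+$, which vanishes at the root. By Proposition 1, a cut increases the sum of $\theta_kJ$ over the current cells by at most
$$\sum_\pm\{\theta_k(R^\pm)-\theta_k(R)\}J(R^\pm).$$
This is zero unless the cut is a thin cut in block $k$. In that case the smaller child contributes at most $J(R')$. The larger child contributes only if $\ell_k(R)<4h$, and then at most $2\alpha'J(R)$. By (11), the increase is $\lesssim c(R)$.

Let $\mathcal A$ consist of the maximal cells of the tree with $\min_k\ell_k\le h$. Each of them has $\theta_k\ge1/2$ for some $k$. Hence
$$\sum_{R\in\mathcal A}J(R)\lesssim\sum_{\rm thin}c(R).$$
By (13), the same bound holds for the total value of all cuts made inside members of $\mathcal A$.

*Conclusion.* If $P(R')\le h^s$, then $\ell_k(R')\le h$ for some $k$. If the cut is in block $k$, it is thin. Otherwise $\ell_k(R)\le h$, and $R$ lies inside a member of $\mathcal A$. The theorem follows from (14). ∎

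## 4. Prediction error

**Theorem 7.** *In model (1), with $\Lambda$ as in Section 2.2, Algorithm 1 satisfies, with probability at least $1-1/n$,*
$$\int|\hat f-f|\,dP\lesssim\begin{cases}\tau^{1/(s+2)}&\text{under (D1)},\\ \tau^{1/(s+2)}\log^2n&\text{under (D2)}.\end{cases}$$

*Proof.* All thresholds lie in $[\tau,\rho\tau]$, where $\rho=s+1$ under (D1) and $\rho=D+1\lesssim\log^2n$ under (D2). Let $B=\sum_Rb(R)$.

The smaller children with probability in $(p/2,p]$ are disjoint, so there are at most $2/p$ of them. Summing over dyadic $p$, the cuts with $P(R')>v$ contribute $\lesssim\sqrt{\rho\tau/v}$ to $B$. For the remaining cuts use (9) and Theorem 6. This gives
$$B\lesssim\sqrt{\rho\tau/v}+v^{1/s}+\sum_R\operatorname{def}(R).$$
The last sum vanishes under (D1). Under (D2) it is at most $2\varepsilon B$, and it is absorbed into the left side by the choice of $\varepsilon$. Taking $v=(\rho\tau)^{s/(s+2)}$ yields $B\lesssim(\rho\tau)^{1/(s+2)}$.

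By (7) and Proposition 3(b,c), the absolute error on a leaf $R$ is $\lesssim\sqrt{\rho\tau P(R)}$. Each leaf is reached from the root or from some smaller child by always passing to the larger child. Different leaves have different starting cells. Since $P(R')\le2H(R)$, the total error is
$$\lesssim\sqrt{\rho\tau}\Big(1+\sum_R\sqrt{P(R')}\Big)\le\sqrt{\rho\tau}+\sqrt{2\rho}\,B\lesssim\rho\,\tau^{1/(s+2)}.\qquad∎$$

Squared error needs a further argument. A leaf can have a small corner in which $f$ is large, although no single cut has a detectable gain. We show in the Appendix that isotonicity limits the total probability of such corners.

**Theorem 8.** *In model (1), assume (D1) and $s\ge2$, and take $\Lambda$ as in Section 2.2. With probability at least $1-1/n$, the tree has $\lesssim\tau^{1/s-1}\log n$ leaves and*
$$\int(\hat f-f)^2\,dP\lesssim\tau^{1/s}\log^6n .$$

Clipping $\hat f$ to $[0,1]$ turns both theorems into bounds in expectation. The following standard lower bounds [compare Han et al. (2019) and Deng and Zhang (2020)] show that their exponents cannot be improved.

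**Proposition 9.** *Let $P$ be uniform on $[0,1]^d$, and let the responses be binary or the noise standard Gaussian. Even if $S$ is known, every estimator has worst-case expected absolute error $\gtrsim n^{-1/(s+2)}$ and worst-case expected squared error $\gtrsim n^{-1/s}$.*

The uniform design satisfies (D1) and (D2). Thus Theorems 7 and 8 are minimax over their design classes, up to logarithmic factors, when $d$ is polynomial in $n$.

## 5. Gene–gene interactions under linkage disequilibrium

Suppose that individuals are sampled at random from a population and that chromosomes are independent. If each chromosome carries at most one causal locus, then (D2) holds whatever the linkage disequilibrium within chromosomes. Chromosomes without a causal locus may be added to any block. This is the setting of uncorrelated causal mutations emphasized by Luss, Rosset and Shahar (2012).

When causal loci are linked, a marker between them is a proxy for several at once, and (D2) generally fails. Suppose the two haplotypes are independent copies of a Markov chain, with alleles coded so that neighbors are nonnegatively correlated. The genotype counts then form a Markov chain whose transition laws increase in likelihood ratio order, so (D3) holds. The next theorem applies whenever risk is isotonic in this coding.

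**Theorem 10.** *In model (1), assume (D3) and take $\Lambda$ as in Section 2.2. There is an absolute constant $c_0>0$ such that, with probability at least $1-1/n$,*
$$\int(\hat f-f)^2\,dP\lesssim\tau^{\kappa_s},\qquad\kappa_s=c_0s^{-7}.$$

In particular, for fixed $s$ and fixed accuracy, $O(\log d)$ observations suffice uniformly over all totally positive designs. The running time is always $O(dn^2)$. The proof uses a concave impurity as a potential, an idea from Kearns and Mansour (1999).

*Proof.* Put $\theta=1-1/(4s)$ and $\varphi(q)=\{q(1-q)\}^\theta$. For a cell $R$ define
$$V(R)=P(R)\int_0^1\varphi(q_z)\,dz,\qquad q_z=P(f>z\mid R).$$
Then $V(R)\le P(R)$. Comparing $f$ with an independent copy in $R$ gives $e(R)\le2V(R)$.

*The gain controls $V$.* Let $q=P(f>f_R+a\mid R)$. The event here contains the upper orthant in $R$ of each of its points. By (3), it is therefore covered, up to a null set, by the $s$ upper $q^{1/s}$-slabs. Now (8) gives
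$$a\,q^{1-1/(2s)}\le2s^2\sqrt{G(R)/P(R)}.$$
The lower tail satisfies the same bound. Integrating $q^\theta$ over $a>0$ for both tails, and using $q\le1$, we obtain

$$V(R)\le16s^3\sqrt{P(R)G(R)}.\tag{15}$$

*Each cut decreases $V$.* Differentiation gives $-\varphi''(q)\ge\theta(1-\theta)/\{q(1-q)\}$. Put
$$r_z=|P(f>z\mid R')-q_z|,\qquad r=\int_0^1r_z\,dz,\qquad\mu=V(R)/P(R).$$
Expand $\varphi$ about $q_z$ for the two children. The linear terms cancel. Keeping only the remainder for $R'$ and applying the Cauchy–Schwarz inequality gives
$$\frac{V(R)-V(R^+)-V(R^-)}{P(R)}\ge\frac{\theta(1-\theta)\alpha'}2\int_0^1\frac{r_z^2\,dz}{q_z(1-q_z)+r_z}\ge\frac{\theta(1-\theta)\alpha'}2\,\frac{r^2}{\mu+r}.$$
By $G\le4\Delta$ and (15),
$$r\ge|f_{R'}-f_R|\ge\frac\delta2\ge\frac{\mu}{64s^3\sqrt{\alpha'}}.$$
Hence $V(R^+)+V(R^-)\le(1-\beta\sqrt{\alpha'})V(R)$, where $\beta$ is a positive absolute multiple of $s^{-7}$.

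For $0<\kappa\le1/8$ we have $\alpha_+^{1-2\kappa}+\alpha_-^{1-2\kappa}\le1+C\kappa\sqrt{\alpha'}$, with $C$ absolute. Take $\kappa=\min(1/8,\beta/C)$. By the Cauchy–Schwarz inequality, $V^{1/2}P^{1/2-\kappa}$ is then superadditive along the tree. Since $V\le P$, every family $\mathcal A$ of disjoint cells of the tree satisfies

$$\sum_{R\in\mathcal A}V(R)P(R)^{-\kappa}\le1.\tag{16}$$

*The error.* Put $\gamma=\tau^{1/3}$. Let $\mathcal A$ consist of the first cell on each path that is a leaf or has $\Delta(R)\le\gamma$. The gains sum to at most one, so there are at most $1/\gamma$ cuts above $\mathcal A$. Thus the thresholds in and above $\mathcal A$ are at most $2\tau/\gamma$, and $G(R)\le8\gamma$ for $R\in\mathcal A$.

Use (16) for members with $P(R)\le\sqrt\gamma$ and (15) for the others. This gives
$$\sum_{R\in\mathcal A}\int_R(f-f_R)^2\,dP\le2\sum_{R\in\mathcal A}V(R)\lesssim\gamma^{\kappa/2}+\gamma^{1/4}.$$
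The left side bounds both the approximation error of the final tree and the total gain of the cuts inside members of $\mathcal A$.

By Proposition 3(c), the estimation error is at most $\tau+2\sum_R\tau_R$, summed over the cuts. The cuts above $\mathcal A$ contribute $\lesssim\tau/\gamma^2=\gamma$. For the others, $\tau_R\le4\Delta(R)$. The squared error is therefore $\lesssim\gamma^{\kappa/2}=\tau^{\kappa/6}$. ∎

A density bounded above and below cannot replace the design conditions.

**Proposition 11.** *For $s=d=6$ there are a density on $[0,1]^6$, bounded away from zero and infinity, and a nonconstant isotonic $f$, such that Algorithm 1 makes no cut with probability at least $1-1/n$. The algorithm is then inconsistent.*

## 6. Discussion and extensions

Restricting IRP to axis-parallel cuts loses at most a factor $2s$ in the value of one cut. A loss of this kind at every step could have changed the rate. Theorem 6 shows that for the CART criterion it does not, because the losses are charged to superadditive quantities and do not multiply along the path. No lower bound on the density is used, and Theorem 7 does not require identifying $S$.

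The factor $m(R)+1$ in the threshold is needed in our proofs only when proxies can enter the tree. Under (D1) they also apply to the constant threshold $(s+1)\tau$.

Several limitations remain. Unlike the IRP models, the fitted tree need not itself be isotonic. The rates are optimal in the worst case over designs, and a particular design, such as one with ternary covariates, can allow faster rates. We have not determined the sharp squared error rate under (D2) or the sharp exponent under (D3). In the latter case a common proxy for several relevant covariates can give a better cut than any of them, and the comparison with an ideal cut in Proposition 4 is unavailable.

## Appendix

*Proof of Proposition 3.* Let $P_n$ be the empirical law and $\zeta_m=m\log(nd)/n$. In this proof $C$ denotes absolute constants.

At most $\{d(n+1)^2\}^m$ boxes restrict at most $m$ ranks and have endpoints in $n^{-1}\mathbb Z$. Any box restricting at most $m$ ranks lies between two of these whose probabilities differ by at most $2m/n$. Bernstein's inequality and a union bound therefore give, for all $m\ge1$, all boxes $R$ restricting at most $m$ ranks, and $\psi\in\{1,f\}$,
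$$|(P_n-P)(\psi1_R)|\le C\big(\sqrt{P(R)\zeta_m}+\zeta_m\big).$$
Given the ranks, these boxes select at most $\{d(n+1)^2\}^m$ subsets of the sample. By (1), also $\sqrt{P_n(R)}\,|\bar\xi_R|\le C\sqrt{\zeta_m}$. All these bounds hold together with probability at least $1-1/n$. They imply

$$\big|\sqrt{P_n(R)}-\sqrt{P(R)}\big|\le C\sqrt{\zeta_m},\qquad\sqrt{P_n(R)}\,|\bar y_R-f_R|\le C\sqrt{\zeta_m}.\tag{17}$$

For the second bound, use $|f-f_R|\le1$ when $P_n(R)\le\zeta_m$, and $P(R)\le CP_n(R)$ otherwise.

Now $\sqrt H=ab/\sqrt{a^2+b^2}$, where $a,b$ are the square roots of the children's probabilities. This function is $1$-Lipschitz in each argument and at most $\min(a,b)$. So (17) gives, for every admissible cut of every cell of the tree,
$$\big|\sqrt{\hat\Delta}-\sqrt\Delta\big|\le C\sqrt{\zeta_{m(R)+1}}\le\varepsilon\sqrt{\tau_R},$$
provided that $C_0$ is large enough. This proves (a) and (b).

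A leaf other than the root has $P(R)\ge\Delta(R^*)\ge\tau_{R^*}/4$. By (17), $P_n(R)\ge P(R)/4$, and (c) follows. For the root, (c) is immediate from (17). ∎

*Proof of Theorem 8.* A cut with $P(R')\in(v/2,v]$ has $v\ge\tau/4$ and $c(R)\gtrsim\sqrt{\tau v}$. By Theorem 6, the number of such cuts is $\lesssim v^{1/s-1/2}\tau^{-1/2}\lesssim\tau^{1/s-1}$. Summing over dyadic $v$ bounds the number of leaves. By Proposition 3(c), the estimation error is $\lesssim\tau^{1/s}\log n$.

For the approximation error we bound, for $a\in(0,1]$,
$$M(a)=\sum_{\text{leaves}}P(R\cap\{f>f_R+2a\}).$$
Place a grid of mesh $h$ on the ranks $u_S$, where $1/h\le n+1$ is an integer. Let $n_i(R)$ be the number of open grid intervals met by side $i$ of $R$.

*Step 1: short sides.* For any disjoint cells of the tree whose $i$th sides have length at most $\lambda$,

$$\sum T_i(R)\le4\lambda.\tag{18}$$

Indeed, each cell lies in a slab $\{u_i\in I\}$ from one of two staggered families of disjoint intervals of length at most $2\lambda$. Apply the cuts of the tree to such a slab. By Proposition 1, the cells inside it have total $T_i$ at most that of the slab. The latter is $|I|$ times the essential oscillation of $\mathbb E(f\mid u_i)$ on $I$. These oscillations sum to at most one in each family.

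Whenever a cell with $n_i=1$ is cut in direction $i$, *discard* all leaves inside its smaller child. By (13), (18) and $J_i\le T_i$, these cuts have total value $\lesssim h$. By (7), (11) and Proposition 1, the discarded leaves have $\sum e(R)\lesssim h$. They contribute $\lesssim h/a$ to $M(a)$.

*Step 2: overlap.* An open grid cube $Q$ meets at most $\Omega=(D+1)^{2s}$ retained leaves. To see this, let $\sigma(R)\le2s$ count the endpoints of the sides of $Q$ that are interior to the corresponding sides of $R$. This number never increases along a path.

Suppose both children of a cut in direction $i$ meet $Q$. If $n_i(R)=1$, one of them is discarded. Otherwise at least one child has smaller $\sigma$, and we mark one such child. A retained leaf meeting $Q$ is determined by the depths at which its path enters a marked child. There are at most $2s$ such depths, which proves the claim.

Let $\operatorname{osc}(R)$ be the oscillation of $f$ on $R$, and let $j(R)$ maximize $n_i(R)$. Extend $f$ to an isotonic function from $\mathbb R^s$ to $[0,1]$. If $n_{j(R)}(R)\in(N/2,N]$ and $R$ meets the grid cube with center $z$, then
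$$\operatorname{osc}(R)\le f(z+Nh\mathbf 1)-f(z-Nh\mathbf 1).$$
Telescoping along diagonals, the sum of the right side over all cubes is at most $2Nsh^{1-s}$. Each leaf meets $\prod_in_i(R)$ cubes. Summing over dyadic $N$ gives

$$\sum_{\text{retained}}\operatorname{osc}(R)\prod_{i\ne j(R)}n_i(R)\lesssim\Omega h^{1-s}\log n.\tag{19}$$

*Step 3: one leaf.* Fix a retained leaf $R$. Put $j=j(R)$, $\eta_i=1/(2sn_i)$ and $\Pi=\prod_{i\ne j}\eta_i$. Write $U_z=R\cap\{f>f_R+z\}$, and for $p\in R$ let $r_i(p)=P(u_i>p_i\mid R)$. By (8) and Proposition 3(b), there is $C_1$ depending only on $s$ such that

$$aP(U_a\cap\{r_j\le t\})\le C_1\sqrt{tP(R)\tau}\qquad(t\ge0).\tag{20}$$

Suppose $p\in U_a$ and $r_i(p)>\eta_i$ for all $i\ne j$. The orthant of $R$ above $p$ lies in $U_a$. By (3), its probability is at least $r_j(p)\Pi P(R)$. So (20) forces
$$r_j(p)\le t_0=\frac{C_1^2\tau}{a^2\Pi^2P(R)}.$$
Applying (20) again with $t=t_0$, the set of all such $p$ has probability at most $C_1^2\tau/(a^2\Pi)$. It is empty unless $\operatorname{osc}(R)>a$.

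Let $L_i^z$ be the curve $L_i(R,\cdot)$ for the indicator of $\{f>f_R+z\}$. These curves are nonnegative and integrate over $z$ to $L_i(R,\cdot)$. By definition,
$$P(U_z\cap\{r_i\le\eta_i\})=\eta_iP(U_z)+L_i^z(\eta_i).$$
Since $\sum_i\eta_i\le1/2$, for $z\in[a,2a]$ we obtain
$$P(U_z)\le2\sum_iL_i^z(\eta_i)+\frac{2C_1^2\tau\operatorname{osc}(R)}{a^3\Pi}.$$
Average over $z$ and use $L_i(R,\eta_i)\le\eta_iT_i(R)$. This gives
$$P(U_{2a})\lesssim\frac1a\sum_i\frac{T_i(R)}{n_i(R)}+\frac{\tau}{a^3}\operatorname{osc}(R)\prod_{i\ne j}n_i(R).$$

*Step 4: summation.* Applying (18) to dyadic ranges of $n_i$ gives $\sum_{\text{leaves}}T_i/n_i\lesssim h\log n$. With (19) and Step 1,
$$M(a)\lesssim\Big(\frac ha+\frac{\tau\Omega h^{1-s}}{a^3}\Big)\log n .$$
If $a^2\ge\tau\Omega$, take $1/h=\lceil(a^2/(\tau\Omega))^{1/s}\rceil$. Since $s\ge2$, this gives $a^2M(a)\lesssim(\tau\Omega)^{1/s}\log n$. There are $O(\log n)$ dyadic values of $a$ in this range. Smaller deviations contribute $\lesssim\min(1,\tau\Omega)$ to the squared error.

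Reversing all axes and replacing $f$ by $1-f$ treats the negative deviations. The approximation error is therefore $\lesssim(\tau\Omega)^{1/s}\log^2n$, and $\Omega^{1/s}\lesssim\log^4n$ by Proposition 5. ∎

*Proof of Proposition 9.* Index the cubes of a grid of mesh $1/m$ on $[0,1]^s$ by $z\in\{0,\dots,m-1\}^s$, and put $|z|=\sum_iz_i$.

The functions equal to $1/4+(|z|+\omega_z)/(2sm)$ on cube $z$ are isotonic for every choice of $\omega_z\in\{0,1\}$. Changing one $\omega_z$ gives Kullback–Leibler divergence $\lesssim nm^{-s-2}$. Assouad's lemma with $m\asymp n^{1/(s+2)}$ gives absolute error $\gtrsim1/m$.

For squared error, use the value $1/4$ where $|z|<m-1$ and $3/4$ where $|z|>m-1$. On the $\gtrsim m^{s-1}$ cubes with $|z|=m-1$, choose between these two values freely. Each change gives divergence $\lesssim nm^{-s}$, and $m\asymp n^{1/s}$ gives squared error $\gtrsim1/m$. ∎

*Proof of Proposition 11.* For $z\in\{0,1\}^6$ let $f=\max(z_1z_2,z_3z_4,z_5z_6)$. Let $\pi_0$ be the uniform law. Let $\pi_1$ spread half its mass uniformly over the three minimal points of $\{f=1\}$, and half over the eight maximal points of $\{f=0\}$. The former have coordinate sum two and the latter have coordinate sum three.

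Thus $\operatorname{Cov}(f,\sum_iz_i)$ is positive under $\pi_0$ and negative under $\pi_1$. It vanishes under some mixture of the two, which has full support. By symmetry, $\operatorname{Cov}(f,z_i)=0$ for every $i$ under this mixture.

Let $x_i=(z_i+v_i)/2$, with independent uniform $v_i$. The density of $x$ is bounded away from zero and infinity, and $\mathbb E(f\mid x_i)$ is constant for every $i$. Every cut of the root has zero gain, so by Proposition 3(a) none is made. ∎
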